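# Single-Speed Vehicle Platooning with N Trucks and Deadlines Is as Hard as Θ(N²)-SUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Larsson, Sennton and Larson proved that fuel-optimal platooning is NP-hard. We study how the time needed for an exact solution grows for $N$ trucks on $n$ nodes, assuming one speed and any fixed rational platooning cost factor in $(0,1)$. With deadlines, we give reductions in both directions between platooning and $\Theta(N^2)$-SUM that preserve the polynomial exponent up to a constant factor. With deadlines and a common start, the corresponding problem is $\Theta(N)$-SUM. Both equivalences are unconditional and hold on planar networks.

We then assume the Satisfiability Hypothesis and allow algorithms an additional factor $2^{N^{O(1)}}$. Up to a factor $N^\varepsilon$, the best exponent of $n$ is $N$ without deadlines, $N^2$ with arbitrary deadlines, and $N^{1+\beta}$ with deadlines at most $n^{N^\beta}$, for each fixed rational $\beta\in[0,1]$. The last two bounds hold on planar networks.

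**Keywords:** Vehicle Platooning, Computational Complexity, Exact Algorithms, $k$-SUM

## 1. Introduction

A truck burns less fuel when it drives close behind another, so a carrier can gain by planning routes and waiting times for its whole fleet at once. Larsson et al. (2015) formalized this as the platooning problem and proved it NP-hard. Their integer programs, which omit deadlines, handled 200 trucks with a common start but only about 10 with different starts. They also outlined a formulation with deadlines and expected its difficulty to depend strongly on the deadline values. Stronger formulations have followed; see Luo and Larson (2020).

NP-hardness does not distinguish these variants, and it says little about a small fleet on a large map. For that setting one wants to know the exponent of the network size $n$ as a function of the number of trucks $N$.

Xu et al. (2022) study two trucks with deadlines. They show that the trucks need to platoon only once and that speed planning makes the problem weakly NP-hard. They also note that the problem with many trucks is APX-hard.

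The closest work on the dependence on $N$ concerns network design with $N$ demand pairs. Feldman and Ruhl (2006) solve Directed Steiner Network in time $n^{O(N)}$. Chitnis et al. (2017) prove its bidirected version W[1]-hard and obtain exponent $O(\sqrt N)$ on planar bidirected graphs. Babay et al. (2018) add a bound on path lengths, prove W[1]-hardness, and give an $n^{O(N^4)}$ algorithm for unit lengths or unit costs. None of these papers gives a lower bound with an exponent superlinear in $N$, and we know of no earlier bound of that kind for single-speed platooning.

Our main result is that, with deadlines, $2k+2$ trucks on a planar network can encode an arbitrary instance of $k^2$-SUM. Each meeting of two trucks selects one number and causes a corresponding delay. The delays are passed from truck to truck along a single chain through all the meetings. Conversely, we reduce single-speed platooning to $2N^2$-SUM. Improving exact platooning algorithms is therefore the same task as improving $k$-SUM algorithms, up to constant factors in $k$ and in the exponent (Theorem 5.1).

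Table 1 gives the resulting bounds, together with those from a second planar construction that determines the effect of the size of the deadlines. Such bounds have customarily rested on the Exponential Time Hypothesis, for which a refutation was recently announced (OpenAI, 2026). We use only the weaker Satisfiability Hypothesis, SH (Stearns and Hunt, 1990; MIT Hardness Group et al., 2026).

**Table 1.** Exponent of $n$ for exact algorithms with one speed. A factor $2^{N^{O(1)}}$ and a polynomial in the input length are allowed. Here $\varepsilon>0$ is arbitrary and $\beta\in[0,1]$ is a fixed rational.

| Starts | Deadlines | Achievable | Impossible under SH |
|---|---|---|---|
| common | none | $O(1)$ (known) | |
| arbitrary | none | $O(N)$ | $O(N^{1-\varepsilon})$ |
| common | arbitrary | $O(N)$ | $O(N^{1-\varepsilon})$, even if planar |
| arbitrary | at most $n^{N^\beta}$ | $O(N^{1+\beta})$ | $O(N^{1+\beta-\varepsilon})$, even if planar |
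| arbitrary | arbitrary | $O(N^2)$ | $O(N^{2-\varepsilon})$, even if planar |

Section 2 states the model and describes the structure of optimal routings. Section 3 contains the hardness reductions, and Section 4 the algorithms and the converse reduction. Section 5 derives the running-time bounds, and Section 6 lists what remains open.

## 2. Background

We use the model of Larsson et al. (2015) with one speed. Both the speed and the fuel cost per unit distance are normalized to 1. The network is a connected directed graph $G=(V,E)$ with $n$ nodes and positive integer lengths $w$, and it contains the reverse of each of its edges. In every network we construct, the two directions of an edge have the same length. The cost factor $\eta\in(0,1)$ is a fixed rational, and hidden constants may depend on it.

### 2.1. Definitions

**Definition 1.** An *edge traversal* $T=(e,t)$ enters the edge $e$ at integer time $t\ge0$ and leaves it at time $t+w(e)$. A *routing* $S$ gives each truck $i$ a sequence of traversals leading from its start $s_i$ to its destination $d_i$. The truck may wait at nodes and must arrive no later than its deadline $\tau_i$, which may be infinite. If $N_S(T)$ trucks use $T$, the *fuel cost* is

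$$C(S)=\sum_{T=(e,t)}w(e)\,p(N_S(T)),\qquad p(0)=0,\quad p(j)=1+\eta(j-1)\ \ (j\ge1).$$

The *platooning problem* is to minimize $C(S)$. Its decision version asks whether some routing costs at most a budget $K$. The problem is *unlimited* if every deadline is infinite, and *same-start* if all $s_i$ coincide.

**Note 1.** The function $p$ is concave and subadditive. Adding a truck to a traversal of $e$ costs at least $\eta w(e)$, and splitting a platoon on $e$ into two costs $(1-\eta)w(e)$. No truck visits a node twice in an optimal routing (Larsson et al., 2015, Theorem 2.1). We assume this whenever we analyze a routing that meets a budget.

**Definition 2.** An instance of *$k$-SUM* consists of $k$ nonempty sets, each of at most $q$ nonnegative integers, and a target $B\ge0$. The question is whether one can select a number from each set so that the sum is $B$.

**Definition 3.** A *sparse constraint satisfaction problem* (sparse CSP) has variables over a domain of size $\kappa\ge2$ and $m$ constraints. Each constraint is a nonempty list of allowed pairs of values for two variables. Each variable occurs in at least one and at most three constraints. The question is whether all constraints can be satisfied.

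**Definition 4.** The *Satisfiability Hypothesis* (SH) states that, for every $\varepsilon>0$, 3SAT with at most $\nu$ variables and $\nu$ clauses cannot be decided in time $2^{O(\nu^{1-\varepsilon})}$.

Counting only variables gives an equivalent hypothesis (MIT Hardness Group et al., 2026, Corollary 2.3).

### 2.2. Basic Results

Theorem 2.2 of Larsson et al. (2015) says that in the unlimited problem two trucks never need to separate and rejoin. Xu et al. (2022, Lemma 1) prove this for a fleet of two with deadlines. We need it for any fleet with deadlines.

**Theorem 2.1.** *Every feasible instance has an optimal routing in which the common traversals of any two trucks are consecutive on both of their paths. If the two trucks have the same start, these traversals form an initial segment of both paths.*

*Proof.* Choose an optimal routing $S$ that maximizes $\Phi(S)=\sum_TN_S(T)^2$. This integer is bounded over optimal routings by Note 1.

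Suppose trucks 1 and 2 violate the claim. Then they use different sequences $Q_1\ne Q_2$, either between two common traversals or between their common start and a common traversal. Form $S_1$ by letting both use $Q_1$, and $S_2$ by letting both use $Q_2$. No arrival time at a destination changes, so both routings are feasible.

We have $N_{S_1}+N_{S_2}=2N_S$ and $N_{S_1}\ne N_{S_2}$. Concavity gives $C(S_1)+C(S_2)\le2C(S)$, so both routings are optimal. Strict convexity gives $\Phi(S_1)+\Phi(S_2)>2\Phi(S)$, a contradiction. □

**Definition 5.** A *plan* is a sequence of *legs* $(X_\ell,u_\ell,v_\ell)$, where $X_\ell$ is a nonempty set of trucks and $u_\ell,v_\ell\in V$. The legs containing truck $i$ must form, in order, a chain from $s_i$ to $d_i$. In the *execution* of the plan, the trucks of $X_\ell$ drive together along a shortest path from $u_\ell$ to $v_\ell$ as soon as they have all finished their earlier legs. The plan is *feasible* if its execution meets the deadlines. Its *price* is $\sum_\ell p(|X_\ell|)\operatorname{dist}(u_\ell,v_\ell)$.

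**Theorem 2.2.** *The optimal fuel cost equals the least price of a feasible plan with at most $2N^2$ legs. For the same-start problem, $2N$ legs suffice.*

*Proof.* By subadditivity, executing a plan costs at most its price.

Conversely, take the routing of Theorem 2.1. Cut each truck's path wherever the set of trucks sharing its traversal changes. Each other truck causes at most two cuts, so there are at most $2N-1$ pieces per truck. Common traversals are consecutive on both paths, so a piece driven by a set $X$ is a piece of every member of $X$.

Sort the distinct pieces by starting time and make each one a leg. The price is at most the cost of the routing. By induction, each leg finishes no later than its piece, so the plan is feasible.

With a common start, the sets strictly decrease along each truck's path. The sets of all the pieces are therefore distinct and form a laminar family, which has at most $2N-1$ members. □

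**Note 2.** It follows that an infinite deadline can be replaced by $2N^2\sum_ew(e)$ without changing the optimum.

## 3. Hardness

### 3.1. Reduction to the Planar Platooning Problem

Theorem 2.2 leaves room for about $N^2$ choices of meeting place. We now make that many choices depend on one another. The deadlines will bound the sum of the selected numbers from above, and the fuel budget will bound it from below.

**Theorem 3.1.** *There is a polynomial-time reduction from $k^2$-SUM with sets of size at most $q$ to the planar platooning problem with $2k+2$ trucks and $O(k^2q)$ nodes.*

*Proof.* Arrange the sets in an array $A_{ij}$, $1\le i,j\le k$. Let $U\ge1$ bound all their elements and the target $B$. Add *boundary rows* $0$ and $k+1$, in which every set is $\{0\}$. There are now $M=k(k+2)$ cells. Put

$$\lambda=\Big\lceil\frac2{1-\eta}\Big\rceil,\quad \mu=(1-\eta)\lambda-1>0,\quad g=\lambda MU,\quad h=3(k+2)g,\quad L=\Big\lceil\frac{2Mqh}{\eta}\Big\rceil .$$

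*The network.* Row $i$ is a path drawn from left to right. For $j=1,\dots,k$ in turn, it contains one *contact* edge of length $g+\lambda a$ for each $a\in A_{ij}$. Consecutive contacts are joined by *connectors* of length $h$. The total length $R$ of all rows satisfies $R<2Mqh\le\eta L$.

Column $j$ has junctions $z_{0j},\dots,z_{k+2,j}$, with cell $(i,j)$ drawn between $z_{ij}$ and $z_{i+1,j}$. Odd columns will be driven downward and even columns upward. This gives each cell an entry junction and an exit junction.

For each $a\in A_{ij}$, join the entry junction to the left end of the contact for $a$ by a *spoke* of length $L+\lambda(U-a)+a$. Join the right end to the exit junction by a spoke of length $L$. These two spokes and the contact form a *track* of length $D+a$, where

$$D=2L+g+\lambda U.$$

The spokes of a cell form one fan above its row and one below, so the network is planar.

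*The trucks.* Each row has a *row truck*, which goes from its left end to its right end and has no deadline. Each column $j$ has a *column truck*. It starts at a new leaf, joined to the first junction of the column by an edge of length

$$r_j=L+(j-1)\big((k+1)D+g+h\big).$$

It must reach the last junction of the column by time $r_j+(k+2)D+B$. With $W=\sum_j\big(r_j+(k+2)D\big)$, the budget is

$$K=W+R-M(1-\eta)g-\mu B.$$

*From a routing to a selection.* Suppose $C(S)\le K$. A column truck needs its leaf edge and at least $2(k+2)$ spokes. After subtracting $r_j+2(k+2)L$ from its deadline, only $(k+2)(g+\lambda U)+B<h$ remains. It therefore uses no connector and no further spoke or leaf edge. So it follows one track in each cell of its column, selecting a number $a_{ij}$.

The column routes are edge-disjoint and have total length $W+\sum a_{ij}$. If a row truck used a spoke, the cost would be at least $W+\eta L>K$. Hence each row truck follows its row. Let $\chi_{ij}=1$ if the two trucks of cell $(i,j)$ platoon on the selected contact, and $\chi_{ij}=0$ otherwise. Then

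$$C(S)=W+R+\sum_{i,j}\Big(a_{ij}-\chi_{ij}(1-\eta)(g+\lambda a_{ij})\Big).$$

A summand is nonnegative if $\chi_{ij}=0$ and equals $-(1-\eta)g-\mu a_{ij}$ otherwise. If some $\chi_{ij}$ were zero, we would have $C(S)-K\ge(1-\eta)g-\mu MU>0$. So all $M$ meetings take place, and

$$C(S)=K+\mu\Big(B-\sum a_{ij}\Big).\tag{1}$$

In particular $\sum a_{ij}\ge B$.

Write the times at which column truck $j$ enters its first and last contacts as

$$r_j+L+\lambda U+x_j\qquad\text{and}\qquad r_j+(k+1)D+L+\lambda U+y_j.$$

Then $x_1\ge0$ and $y_j\ge x_j+\sum_ia_{ij}$. The last contact of column $j$ and the first contact of column $j+1$ are consecutive on one boundary row. The truck of that row attends both meetings, and it needs time $g+h$ between entering the two contacts. By the choice of $r_{j+1}$, this gives $x_{j+1}\ge y_j$. The deadline of column truck $k$ gives $y_k\le B$. Thus $\sum a_{ij}\le B$, and the selection sums to $B$.

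*From a selection to a routing.* Given a selection with sum $B$, let column truck $j$ wait at its start for the sum of the numbers selected in earlier columns. It then follows the selected tracks without stopping and meets its deadline.

Every row truck can attend all its meetings. Its first meeting is at time at least $L>R$. On the boundary row where column $j$ ends and column $j+1$ begins, it passes from one meeting to the next exactly on time. On any other row, column truck $j$ drives at least one spoke between the meeting and its own last contact. The meetings with columns $j$ and $j+1$ are then at least $L>R$ apart. By (1), the cost is $K$. □

**Note 3.** Take every set to be $\{0\}$ and $B=0$. For each even $N\ge4$, this gives a planar instance in which every optimal routing has $M=N^2/4-1$ different two-truck platoons. The quadratic number of legs in Theorem 2.2 is therefore necessary.

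### 3.2. Reduction to the Same-Start Platooning Problem

**Theorem 3.2.** *There is a polynomial-time reduction from $k$-SUM with sets of size at most $q$ to the planar same-start problem with $k+1$ trucks and $O(kq)$ nodes. Only one truck has a finite deadline.*

*Proof.* Let the sets be $A_1,\dots,A_k$. Multiply all input numbers by the denominator of $\eta$, so that the lengths below are integers. Put

$$a_j^*=\max A_j,\qquad\lambda_j=p(k-j+2)+p(k-j+1)+1,$$

and choose an integer $L$ with $\min(\eta,1-\eta)L>\sum_j\lambda_ja_j^*$.

Create junctions $z_0,\dots,z_k$. For each $a\in A_j$, join a new node $y_{ja}$ to both $z_{j-1}$ and $z_j$ by spokes of length $L+a$. For consecutive elements $a<a'$ of $A_j$, join $y_{ja}$ to $y_{ja'}$ by a *rung* of length $\lambda_j(a'-a)$. These edges form *stage* $j$, and the network is planar.

All trucks start at $z_0$. Truck $0$ must reach $z_k$ by time $2kL+2B$. Truck $j\ge1$ goes to $y_{ja_j^*}$. The budget is

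$$K=\sum_j\big((\lambda_j-1)L+\lambda_ja_j^*\big)-B.$$

Given a selection $(a_j)$ with sum $B$, let one platoon drive through the nodes $y_{ja_j}$, with truck $j$ leaving along the rungs of stage $j$. Truck $0$ is on time. Stage $j$ costs

$$(\lambda_j-1)(L+a_j)+\lambda_j(a_j^*-a_j).\tag{2}$$

These costs add up to $K+B-\sum_j a_j=K$.

Conversely, consider a routing of cost at most $K$. In stage $j$, there are $k-j+2$ trucks that must leave $z_{j-1}$ by a spoke and $k-j+1$ that must enter $z_j$ by a spoke. This costs at least $(\lambda_j-1)L$. Splitting either group, or driving any further spoke, adds at least $\min(\eta,1-\eta)L$ and exceeds the budget.

So one platoon arrives at some $y_{ja}$, and one leaves from some $y_{ja'}$. Let $a_j=\min(a,a')$. Between them, trucks $0$ and $j$ use every rung from $y_{ja_j}$ to $y_{ja_j^*}$. The stage therefore costs at least (2), and it takes truck $0$ at least $2L+2a_j$ time units. The budget gives $\sum a_j\ge B$, and the deadline gives $\sum a_j\le B$. □

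### 3.3. Reduction with Bounded Deadlines

In Theorem 3.1, one accumulated delay records about $N^2$ choices, which may take about $N^2\log n$ bits. We can bring this down to $O(N\log n)$ bits by giving each row and column its own sum.

**Definition 6.** In the *table problem*, each cell of a $k\times k$ array has a list of $q$ pairs $(a,b)$ of integers in $[0,U]$. Targets $R_i,C_j\in[0,U]$ are given. One must select a pair in each cell so that the first entries in row $i$ sum to $R_i$ and the second entries in column $j$ sum to $C_j$.

The next lemma uses the standard encoding of equalities by digits; see, for example, Abboud et al. (2014).

**Lemma 3.3.** *A sparse CSP reduces in polynomial time to each of the following:*

*(a) $m$-SUM with $q\le\kappa^2$;*

*(b) the table problem with $k=\Theta(\sqrt m)$, $q=\kappa^2$ and $U=\kappa^{O(k)}$.*

*Proof.* A *check* is a requirement $x=x'$, where $x,x'\in[0,\kappa^2]$ are integers determined by the selections from two different lists. Several checks can be enforced by one sum. Give each check its own digit in base $2\kappa^2+1$. In that digit the two lists contribute $x$ and $\kappa^2-x'$, all other lists contribute $0$, and the target has $\kappa^2$. No carries occur, so the target is met exactly when all checks hold.

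For (a), use one list of allowed pairs per constraint. Check that constraints sharing a variable agree on its value.

For (b), let $r=\lceil\sqrt{2m}\rceil$ and divide the variables into $r$ groups of size at most $r$. Each group is touched by at most $3r$ constraints. Greedily color the constraints with $k=6r$ colors so that constraints touching a common group have different colors.

If a constraint of color $j$ touches group $i$, let cell $(i,j)$ select one of its allowed pairs. If the constraint occupies two cells, they lie in the same column, and we check there that they select the same pair. For each variable of group $i$, check in row $i$ that its at most three constraints agree on its value.

The checks can all be met exactly when the CSP is satisfiable. Each row and column has at most $k$ checks. Encode the row checks in the first entries and the column checks in the second. Give unused cells the pair $(0,0)$, and pad all lists by repetition. □

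**Theorem 3.4.** *There is a polynomial-time reduction from the table problem to the planar platooning problem with $4k-1$ trucks, $O(k^2q^2)$ nodes, and all deadlines at most $(k+q+U)^{O(1)}$.*

*Proof.* Let $\Lambda=\big\lceil10k^2(q+U)/(\eta(1-\eta))\big\rceil$. As in grid tiling reductions (Marx, 2007), we build one gadget per cell.

*The gadget.* Let the cell's list be $(a_1,b_1),\dots,(a_q,b_q)$. Take a grid with $q$ horizontal *lanes* and $2q$ vertical *tracks*, with edges of length $\Lambda^2$. Attach five terminals by spokes of length $\Lambda^3$:

- $\mathsf W$ to the left end of every lane, and $\mathsf E$ to the right end;
- $\mathsf X$ to the top of tracks $1,\dots,q$, and $\mathsf Y$ to the top of tracks $q+1,\dots,2q$;
- $\mathsf Z$ to the bottom of every track.

For each $x\le q$, lengthen the $\mathsf X$-spoke of track $x$ by $a_x$ and the $\mathsf Y$-spoke of track $q+x$ by $b_x$. Lengthen the $\mathsf W$-spoke of lane $x$ by $4U-2a_x-2b_x$.

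Expand the crossing of lane $x$ and track $x$ into a contact edge of length $\Lambda$. One end takes the edges from the left and from above, and the other end takes the remaining two. Expand the crossing of lane $x$ and track $q+x$ in the same way, with one end taking the edges from the left and from below.

The gadget is planar, with its terminals on the outer face in the order $\mathsf W,\mathsf X,\mathsf Y,\mathsf E,\mathsf Z$. Put

$$D=2\Lambda^3+(q-1)\Lambda^2+\Lambda,\qquad F=2\Lambda^3+(2q-1)\Lambda^2+2\eta\Lambda+4U.$$

Including their spokes, tracks $x$ and $q+x$ have lengths $D+a_x$ and $D+b_x$. A truck that drives lane $x$ and follows another truck on both contacts pays $F-2a_x-2b_x$.

*The network.* Join $\mathsf Z_{ij}$ to $\mathsf X_{i,j+1}$ and $\mathsf Y_{ij}$ to $\mathsf Z_{i+1,j}$ by *links* of length $2\Lambda^5$. Join $\mathsf E_{ij}$ to $\mathsf W_{i+1,j+1}$ by a *diagonal edge* of length $\Lambda^4$.

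In cyclic order, the neighbors of a cell lie to the upper left, left, below, lower right, right and above. They attach to $\mathsf W,\mathsf X,\mathsf Y,\mathsf E,\mathsf Z,\mathsf Z$, respectively. This agrees with the order of the terminals, so the network is planar.

*The trucks.* There are three kinds.

- Row truck $i$ starts at a leaf joined to $\mathsf X_{i1}$ by an edge of length $(2i+2)\Lambda^5$. It must reach $\mathsf Z_{ik}$ by time $(2i+2k)\Lambda^5+kD+R_i$.
- Column truck $j$ starts at a leaf joined to $\mathsf Z_{1j}$ by an edge of length $(2j+3)\Lambda^5$. It must reach $\mathsf Y_{kj}$ by time $(2j+2k+1)\Lambda^5+kD+C_j$.
- Each of the $2k-1$ diagonals of the array has a *diagonal truck*. It goes from $\mathsf W$ in the first cell to $\mathsf E$ in the last, with deadline $(4k+2)\Lambda^5$.

Let $P$ be the sum of the row and column deadlines, and let $B=\sum R_i+\sum C_j$. The budget is

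$$K=P+(k-1)^2\Lambda^4+k^2F-2B.$$

*From a routing to a selection.* Suppose $C(S)\le K$, and consider a row truck. The difference between its column index and its row index must rise by $k-1$. Only links change this difference, each by one. Since $kD+U<\Lambda^4$, the truck has time for its own leaf edge, exactly $k-1$ links, and no other edge outside the gadgets. It therefore crosses the gadgets of its row in order, each from $\mathsf X$ to $\mathsf Z$.

Each crossing needs two spokes. After subtracting $2k\Lambda^3$ for these, less than $\Lambda^3$ time remains, so no other spoke is used. Each crossing then needs $q-1$ vertical grid edges. This leaves at most $kΛ+U<\Lambda^2$, so no other grid edge is used. The truck thus follows a single track in each gadget. The same argument applies to column trucks, which cross from $\mathsf Z$ to $\mathsf Y$.

These $2k$ routes are edge-disjoint and have total length at least $P-B$. The diagonal trucks can therefore add at most $(k-1)^2\Lambda^4+k^2F$ to the cost. This allowance restricts them in four steps.

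1. The allowance is less than $\eta\Lambda^5$, so they use no link or leaf edge. Each stays in its own diagonal, and no two share an edge.
2. They pay in full for every diagonal edge, and for a $\mathsf W$-spoke and an $\mathsf E$-spoke in each gadget. At most $2qk^2\Lambda^2<\eta\Lambda^3$ remains, so they use no other spoke.
3. They pay in full for $2q-1$ horizontal grid edges per gadget. At most $k^2(2\eta\Lambda+4U)<\eta\Lambda^2$ remains, so they follow a single lane in each gadget.
4. The contacts on these lanes cost them at least $2k^2\eta\Lambda$. At most $4k^2U<(1-\eta)\Lambda$ remains, so they platoon on every such contact.

In each cell, the three trucks therefore use lane $x$, track $x$ and track $q+x$ for a single index $x$. Let $(a_{ij},b_{ij})$ be the selected pair. Then

$$C(S)=K+B-\sum_{i,j}(a_{ij}+b_{ij}).\tag{3}$$

The deadlines force every row and column sum to be at most its target. By (3), these sums total at least $B$. Hence every target is met exactly.

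*From a selection to a routing.* Let the row and column trucks leave at time $0$ and drive the selected tracks without waiting. They meet their deadlines. In cell $(i,j)$, they reach their contacts less than $\Lambda^4$ after the times $(2i+2j)\Lambda^5$ and $(2i+2j+1)\Lambda^5$, respectively.

The meetings of a diagonal truck therefore occur in the order of its route. The first is after time $\Lambda^5$, and consecutive ones are more than $\Lambda^5-\Lambda^4$ apart. Its whole route is shorter than $2k\Lambda^4$, so it can attend them all and arrive on time. By (3), the cost is $K$. □

### 3.4. Reduction to the Unlimited Platooning Problem

The last reduction is simpler and does not preserve planarity. It is a counterpart, for positive $\eta$, of the hardness of bidirected Steiner networks (Chitnis et al., 2017).

**Theorem 3.5.** *There is a polynomial-time reduction from sparse CSP to the unlimited platooning problem with $O(m)$ trucks and $O(m\kappa)$ nodes.*

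*Proof.* Replace each constraint by a path of $\lceil4/\eta\rceil$ constraints, one being the original and the others equalities. The resulting constraint graph $H$ is simple and has girth at least $4/\eta$. Let $N=O(m)$ be its number of edges. Number its variables $1,2,\dots$, and choose an integer $L>2N/\eta$.

For each variable $v$ and value $x$, create a contact $v_x^-v_x^+$ of length 1. For each edge $e=uv$ of $H$ with $u<v$, create a truck with a new start $s_e$ and a new destination $d_e$. Add the following *long* edges, of length $L$:

- $s_eu_x^-$ for every value $x$;
- $u_x^+v_y^-$ for every allowed pair $(x,y)$;
- $v_y^+d_e$ for every value $y$.

The budget is $K=3NL+\sum_vp(\deg v)$, which is less than $(3N+\eta)L$. If necessary, connect the network by edges longer than $K$.

Given a satisfying assignment, let all trucks incident with $v$ drive the contact of its value at time $v(L+1)$. This is feasible and costs $K$.

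Conversely, consider a routing of cost at most $K$. The long edges of truck $e=uv$ project to a walk in $H^+$, the graph $H$ with all starts and destinations attached as leaves. The long edges cost at least $\eta L$ per step of these walks, plus $(1-\eta)L$ per edge of $H^+$ that is used. Charge truck $e$ for its steps, and for each of $s_eu$, $uv$, $vd_e$ that it uses itself. Nothing is charged twice.

The direct walk is charged $3L$. A longer walk through $uv$ is charged at least $(3+\eta)L$. A walk avoiding $uv$ has at least $4/\eta$ steps and is charged at least $4L$. The budget therefore forces every walk to be direct, so each truck drives two contacts that represent an allowed pair.

The contacts of $v$ cost at least $p(\deg v)$, with equality only if all trucks at $v$ form one platoon. Equality must hold for every $v$, so the contacts used define a satisfying assignment. □

## 4. Exact Algorithms

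### 4.1. Enumeration and Dynamic Programming

**Theorem 4.1.** *Up to a polynomial in the input length, single-speed platooning can be solved in time*

*(a) $2^{O(N^3)}n^{O(N^2)}$ in general, and $2^{O(N^2)}n^{O(N)}$ with a common start;*

*(b) $(n\tau)^{O(N)}$ if all deadlines are at most $\tau$;*

*(c) $n^{O(N)}$ in the unlimited case.*

*Proof.* For (a), enumerate the plans of Theorem 2.2. Each leg has at most $2^Nn^2$ possibilities.

For (b), we use a token game in the manner of Feldman and Ruhl (2006). A state records each truck's node and a clock in $\{0,\dots,\tau\}$. A move takes a set $X$ of trucks at a common node across an edge $e$, at cost $p(|X|)w(e)$. Their clocks all become $w(e)$ plus the largest of their previous clocks.

A sequence of moves gives a routing of no greater cost. Conversely, sorting the traversals of a routing by time gives a sequence of moves with the same cost and no later clocks. So it suffices to find a cheapest path to a state in which all trucks have arrived on time. There are $(n(\tau+1))^N$ states, each with at most $2^Nn$ moves.

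For (c), omit the clocks. □

**Note 4.** By Theorem 4.1 of Larsson et al. (2015), the same-start unlimited problem is a single-source flow problem with concave costs. The method of Erickson et al. (1987) solves it in $3^Nn^{O(1)}$ arithmetic operations. This is the first line of Table 1.

### 4.2. A $k$-SUM Formulation

Let $b\ge2$ bound the bit lengths of $\sum_ew(e)$, the finite deadlines and the budget. To convert inequalities into equations, we use the scaling idea of Nederlof et al. (2012).

**Theorem 4.2.** *The decision version of single-speed platooning reduces, in time $n^3b^{N^{O(1)}}$, to the disjunction of $b^{N^{O(1)}}$ instances of $2N^2$-SUM. These have sets of size at most $n^2$ and numbers of $N^{O(1)}b$ bits. With a common start, $2N$-SUM suffices.*

*Proof.* Compute all distances. By Theorem 2.2, we may search for a plan with $k\le2N^2$ legs, or $k\le2N$ legs with a common start.

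Enumerate $k$ and the sets $X_1,\dots,X_k$. In an execution, each leg starts either at time $0$ or when some earlier leg finishes. Enumerate this choice too, for every leg. There are $2^{N^{O(1)}}$ cases in all.

In each case it remains to select $\xi_\ell=(u_\ell,v_\ell)\in V^2$ for every leg. Each starting time is now the sum of $\operatorname{dist}(\xi_\ell)$ over a known set of legs. We require that:

- the endpoints of each truck's legs form a chain from its start to its destination;
- each truck finishes one leg before its next begins;
- all deadlines are met, and the price is at most $K$.

Number the nodes, write each equality as two inequalities, and clear denominators. After adding constants to both sides, we obtain $N^{O(1)}$ inequalities

$$\sum_{\ell=1}^kF_\ell(\xi_\ell)\le Q,$$

where the $F_\ell$ take nonnegative integer values and all numbers have $O(b+\log N)$ bits. Discard the case if some $Q$ is negative.

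For one such inequality, define

$$\Delta_j=\lfloor Q/2^j\rfloor-\sum_\ell\lfloor F_\ell(\xi_\ell)/2^j\rfloor .$$

We claim that the inequality holds exactly when $0\le\Delta_0<k$, or $k\le\Delta_j<2k$ for some $j\ge0$ with $2^j\le Q$.

The first alternative clearly suffices. So does the second, since rounding lowers each of the $k$ summands by less than 1. Conversely, suppose $\Delta_0\ge k$. We have $\Delta_j\le0$ once $2^j>Q$, so there is a largest $j$ with $\Delta_j\ge k$. For this $j$, we have $\Delta_j\le2\Delta_{j+1}+1<2k$. This proves the claim.

Each inequality is thus a disjunction of $O(k(b+\log N))$ equations. Enumerate one equation for every inequality, discarding choices with a negative right-hand side. Combine the chosen equations into one by writing them as digits, in a base larger than any value of either side. The result is a $k$-SUM instance whose $\ell$th set has one number for each $\xi_\ell$. Pad it with sets $\{0\}$ if necessary. □

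## 5. Running-Time Bounds

### 5.1. Unconditional Results

**Definition 7.** For fixed $k$, let $\sigma(k)$ be the infimum of the $c\ge1$ such that $k$-SUM on $b$-bit numbers can be solved in time $O(q^cb^{c'})$ for some constant $c'$. For fixed $N$, define $\pi(N)$ in the same way, with time $O(n^cb^{c'})$, for the decision version of single-speed platooning with at most $N$ trucks. Define $\pi_0(N)$ likewise for the same-start problem. Deadlines are allowed, and the constants may depend on $k$ or $N$.

**Theorem 5.1.** *For every $N\ge4$,*

$$\sigma\big(\lfloor N/2-1\rfloor^2\big)\le\pi(N)\le2\sigma(2N^2)+1,$$

$$\sigma(N-1)\le\pi_0(N)\le2\sigma(2N)+1.$$

*The same inequalities hold if the networks are required to be planar.*

*Proof.* For fixed $k$, Theorems 3.1 and 3.2 turn sets of size $q\le2^b$ into planar networks with $O(q)$ nodes and $O(b)$-bit lengths. They run in time $qb^{O(1)}$, which gives the lower bounds. Theorem 4.2 gives $\pi(N)\le\max\{3,2\sigma(2N^2)\}$ and $\pi_0(N)\le\max\{3,2\sigma(2N)\}$. The upper bounds follow because $\sigma\ge1$. □

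**Note 5.** In particular, $\pi(N)\le2\pi_0(2N^2+1)+1$ and $\pi_0(N^2)\le2\pi(4N+2)+1$. In this sense, when there are deadlines, $N$ trucks with arbitrary starts are as hard to route as $\Theta(N^2)$ trucks leaving one depot.

### 5.2. Results under the Satisfiability Hypothesis

Say that an algorithm has *exponent* $e(N)$ if it runs in time $2^{N^{O(1)}}n^{e(N)}$ times a polynomial in the input length.

**Theorem 5.2.** *Assume SH, and fix $\varepsilon\in(0,1)$ and a rational $\beta\in[0,1]$. No exact algorithm has exponent*

*(a) $O(N^{1-\varepsilon})$ for the unlimited problem;*

*(b) $O(N^{1-\varepsilon})$ for the planar same-start problem with deadlines;*

*(c) $O(N^{1+\beta-\varepsilon})$ for the planar problem with all deadlines at most $n^{N^\beta}$.*

*In particular, none has exponent $O(N^{2-\varepsilon})$ for the planar problem with arbitrary deadlines. With one speed and $\varepsilon=0$, all these exponents are achievable.*

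*Proof.* Achievability follows from Theorem 4.1. For the lower bounds we use Lemma A.1 in the appendix: under SH, sparse CSP cannot be solved in time $2^{m^{O(1)}}\kappa^{O(m^{1-\delta})}$ for any $\delta\in(0,1)$.

Theorem 3.5 produces unlimited instances with $N=O(m)$ and size $(m\kappa)^{O(1)}$. Lemma 3.3(a) and Theorem 3.2 produce planar same-start instances with the same bounds. An algorithm as in (a) or (b) would therefore contradict Lemma A.1 with $\delta=\varepsilon$.

For (c), Lemma 3.3(b) and Theorem 3.4 produce planar instances with $N=\Theta(\sqrt m)$ trucks, $(m\kappa)^{O(1)}$ nodes, and largest deadline $\tau=\kappa^{O(N)}$. Attach unused leaves until $\tau\le n^{N^\beta}$. This preserves planarity and the optimum, and it gives $n=(m\kappa)^{O(N^{1-\beta})}$. An algorithm as in (c) would then decide the CSP in time

$$2^{m^{O(1)}}(m\kappa)^{O(N^{2-\varepsilon})}=2^{m^{O(1)}}\kappa^{O(m^{1-\varepsilon/2})}.$$

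This bound includes the time for padding, and it contradicts Lemma A.1. □

## 6. Conclusion

The observation of Larsson et al. (2015) that trucks need not separate and rejoin reduces single-speed platooning to a search over $O(N^2)$ meeting places. With deadlines, that search is as hard as $\Theta(N^2)$-SUM, even on planar networks. Under SH, its exponent cannot be lowered to $N^{2-\varepsilon}$, even at the cost of a factor $2^{N^{O(1)}}$. The quadratic exponent requires numerically large deadlines, and Theorem 5.2(c) gives the exponent at the intermediate sizes.

These are worst-case bounds for exact solutions, and our planar networks are not required to have Euclidean lengths. We have not determined the exponent of the unlimited problem on planar networks. Our planar constructions use deadlines to keep trucks on their routes, so an exponent near $\sqrt N$, as for planar bidirected Steiner networks, remains possible there.

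## Appendix A. Hardness of Sparse Constraint Satisfaction

The following lemma adapts the embedding argument of Marx (2010) to SH, using the two-phase routing of Valiant and Brebner (1981). We include its proof for completeness.

**Lemma A.1.** *Under SH, there is no $\delta\in(0,1)$ for which sparse CSP can be solved in time $2^{m^{O(1)}}\kappa^{O(m^{1-\delta})}$.*

*Proof.* Suppose there is an algorithm with time $2^{O(m^c)}\kappa^{O(m^{1-\delta})}$, where $c\ge1$. Take a formula with at most $\nu$ variables and $\nu$ clauses, each clause having at most three literals. By the usual linear-size replacement of variables with cycles of implications, we may assume that each variable occurs at most three times.

Choose $k=2^s=\Theta(\nu^{1/(4c)})$ with $s\ge1$. Distribute the variables evenly among the vertices of the $s$-dimensional cube, and do the same with the clauses.

For each occurrence of a variable located at $x$ in a clause located at $y$, choose an intermediate vertex $z$. Route from $x$ to $z$ and then to $y$, correcting coordinates from left to right in each half. Occurrences with the same pair $(x,y)$ take the $k$ choices of $z$ in rotation.

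To bound the number of routes through a vertex, first suppose that each $z$ is uniformly random. After $t$ coordinates of the first half, a route is at $(z_1,\dots,z_t,x_{t+1},\dots,x_s)$. This equals a given vertex with probability $2^{-t}$ for $2^t$ choices of $x$, and with probability zero for the others. Each $x$ starts at most $3\lceil\nu/k\rceil$ routes. The second half is treated in the same way, using $y$. The expected number of routes through a vertex is thus at most $6(s+1)\lceil\nu/k\rceil$.

Rotation exceeds the expected count by less than one route per triple $(x,y,z)$. Each vertex therefore lies on $O(s\nu/k+k^3)=O(s\nu/k)$ routes.

Make one CSP variable per cube vertex. Its values are the assignments to the formula variables routed through that vertex that satisfy the clauses located there. On each cube edge, require agreement on common formula variables. If some edge has no allowed pair, reject. The vertices carrying any one formula variable form a connected set, so the CSP is satisfiable exactly when the formula is.

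Finally, replace each CSP variable by a path of copies joined by equalities, with one copy per incident constraint. This gives a sparse CSP with $m=O(ks)$ and $\log\kappa=O(s\nu/k)$. The logarithm of the total running time is at most

$$\nu^{1/4+o(1)}+\nu^{1-\delta/(4c)+o(1)},$$

which contradicts SH. □

## References

Abboud, A., Lewi, K., Williams, R., 2014. Losing Weight by Gaining Edges, in: Proceedings of the European Symposium on Algorithms.

Babay, A., Dinitz, M., Zhang, Z., 2018. Characterizing Demand Graphs for the (Fixed-Parameter) Shallow-Light Steiner Network Problem. arXiv:1802.10566.

Chitnis, R., Feldmann, A.E., Manurangsi, P., 2017. Parameterized Approximation Algorithms for Bidirected Steiner Network Problems. arXiv:1707.06499.

Erickson, R.E., Monma, C.L., Veinott, A.F., 1987. Send-and-Split Method for Minimum-Concave-Cost Network Flows. Mathematics of Operations Research 12, 634–664.

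Feldman, J., Ruhl, M., 2006. The Directed Steiner Network Problem Is Tractable for a Constant Number of Terminals. SIAM Journal on Computing 36, 543–561.

Larsson, E., Sennton, G., Larson, J., 2015. The Vehicle Platooning Problem: Computational Complexity and Heuristics. Transportation Research Part C 60, 258–277.

Luo, F., Larson, J., 2020. A Repeated Route-then-Schedule Approach to Coordinated Vehicle Platooning: Algorithms, Valid Inequalities and Computation. arXiv:2004.13758.

Marx, D., 2007. On the Optimality of Planar and Geometric Approximation Schemes, in: Proceedings of the IEEE Symposium on Foundations of Computer Science.

Marx, D., 2010. Can You Beat Treewidth? Theory of Computing 6, 85–112.

MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J., 2026. ETH is Dead, Long Live SH. arXiv:2611.02650.

Nederlof, J., van Leeuwen, E.J., van der Zwaan, R., 2012. Reducing a Target Interval to a Few Exact Queries, in: Proceedings of Mathematical Foundations of Computer Science.

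OpenAI, 2026. The Exponential Time Hypothesis is False. OpenAI Math Release preprint, October 2026.

Stearns, R.E., Hunt, H.B., 1990. Power Indices and Easier Hard Problems. Mathematical Systems Theory 23, 209–225.

Valiant, L.G., Brebner, G.J., 1981. Universal Schemes for Parallel Communication, in: Proceedings of the ACM Symposium on Theory of Computing.

Xu, W., Cui, T., Chen, M., 2022. Optimizing Two-Truck Platooning with Deadlines. arXiv:2210.01889.
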